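\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathrsfs}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dF}{d_{\mathrm{F}}}
\newcommand{\vrho}{\vec{\rho}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\title{The Largest Distances Below Relative Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inequalities of Pinsker, Marton and Samson bound the square root of the relative entropy from below by functions that obey the triangle inequality. This paper finds the strongest inequalities of this kind on arbitrary alphabets. The largest metric below $\sqrt{D(P\|Q)}$ is $\min_R\{\sqrt{D(P\|R)}+\sqrt{D(Q\|R)}\}$, and the same holds for density matrices. If symmetry is not required, the largest lower semicontinuous distance consists of one relative entropy step followed by a Fisher--Rao geodesic. It follows that no intermediate measure violates the triangle inequality for a finite $\sqrt{D(P\|Q)}$ if and only if $\chi^2(P\|Q)\le 2D(P\|Q)$. The optimal versions of Samson's inequality among $f$-divergences are also identified, and sharp reverse inequalities are given under bounded relative information.
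\end{abstract}

\section{Basic Definitions}
\label{sec:definitions}

Probability measures are defined on a measurable space $(\mathcal{A},\mathscr{F})$ with $\mathscr{F}\neq\{\emptyset,\mathcal{A}\}$, so that the Bernoulli distributions $\Ber(x)$ can be embedded in it. The densities of $P$ and $Q$ with respect to a dominating measure $\mu$ are $p$ and $q$. Logarithms are natural, and $\bar\alpha=1-\alpha$ for $\alpha\in[0,1]$.

\begin{definition}
For a convex $f\colon(0,\infty)\to\Reals$ with $f(1)=0$, the {\em $f$-divergence} is
\begin{align}
D_f(P\|Q)=\int q\,f\Bigl(\frac pq\Bigr)\,\dd\mu,
\end{align}
where $f(0)=\lim_{t\downarrow0}f(t)$, $0f(0/0)=0$, and $0f(x/0)=x\lim_{t\to\infty}f(t)/t$ for $x>0$.
\end{definition}

The functions $|t-1|$ and $(t-1)^2$ generate the total variation distance $|P-Q|$ and $\chi^2(P\|Q)$. The function $(t-1)^2\,1\{t<1\}$ generates Marton's divergence $d_2^2(P,Q)$. The functions
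\begin{align} \label{eq:generators}
r(t)=t\log t+1-t,\qquad h(t)=2(\sqrt t-1)^2,\qquad r^\star(t)=t-1-\log t
\end{align}
generate $D(P\|Q)$, a multiple of the squared Hellinger distance, and $D(Q\|P)$. They vanish at $t=1$ together with their first derivatives, and their second derivatives are $t^{-1}$, $t^{-3/2}$ and $t^{-2}$. We write
\begin{align}
L(P\|Q)=\sqrt{2D(P\|Q)},\qquad \dF(P,Q)=2\arccos\int\sqrt{pq}\,\dd\mu .
\end{align}
The Fisher--Rao distance $\dF$ is a metric, since it is twice the angle between the unit vectors $\sqrt p$ and $\sqrt q$. It tends to zero with $|P-Q|$. Both $L$ and $\dF$ satisfy the data processing inequality.

\begin{definition}
A {\em directed distance} is a $[0,\infty]$-valued function $d$ such that $d(P,P)=0$ and $d(P,S)\le d(P,Q)+d(Q,S)$ for all $P,Q,S$. It is {\em admissible} if $d(P,Q)\le L(P\|Q)$ for all $P,Q$.
\end{definition}

Pinsker's inequality says that $|P-Q|$ is admissible. Marton \cite{Marton} showed that $d_2$ is a directed distance, and Samson's inequality \cite[Lemma~2]{Samson00},
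\begin{align} \label{eq:Samson}
d_2^2(P,Q)+d_2^2(Q,P)\le 2D(P\|Q),
\end{align}
says that the square root of its left side is an admissible metric. Sason and Verd\'u \cite{SVconf,SV} proved by functional domination that the constant in \eqref{eq:Samson} cannot be lowered. We ask instead how far the left side can be raised without losing the triangle inequality. The answer is given by the following two functions.

\begin{definition}
With infima over all probability measures $R$, let
\begin{align}
\label{eq:rho}
\rho(P,Q)&=\inf_R\,\bigl\{L(P\|R)+L(Q\|R)\bigr\},\\
\label{eq:vrho}
\vrho(P,Q)&=\inf_R\,\bigl\{L(P\|R)+\dF(R,Q)\bigr\}.
\end{align}
\end{definition}

Both inherit the data processing inequality, and the choice $R=Q$ shows that both are at most $L(P\|Q)$.

\begin{remark}
By a standard construction, the largest distance below a given cost is the infimum of the total cost over chains $P=P_0,P_1,\ldots,P_n=Q$ of arbitrary length. Our main results, Theorems~\ref{thm:metric} and~\ref{thm:directed}, solve this shortest path problem for the cost $L$. The work lies in showing that $\rho$ and $\vrho$ obey the triangle inequality, so that no other chain is shorter.
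\end{remark}

The closest earlier result is that the square root of the Jensen--Shannon divergence is a metric. This is due to Endres and Schindelin \cite{ES} and \"Osterreicher and Vajda \cite{OV}. It was extended to matrices by Virosztek \cite{Virosztek} and Sra \cite{Sra}, and to tracial $C^*$-algebras by Zhang \cite{Zhang}. The quantity $\min_R\max\{D(P\|R),D(Q\|R)\}$, which resembles \eqref{eq:rho}, is compared with the Jensen--Shannon divergence in \cite{AEVW}. For substitutes of the triangle inequality which involve the max-relative entropy, or which are restricted to Gaussian measures, see \cite{SR} and \cite{Xiao}. We have not found an earlier determination of the largest admissible distance, with or without symmetry.

\section{The Largest Metric}
\label{sec:metric}

Let $M_\alpha=\bar\alpha P+\alpha Q$, and define
\begin{align} \label{eq:J}
J_\alpha(P,Q)=\frac{D(P\|M_\alpha)}{\alpha}+\frac{D(Q\|M_\alpha)}{\bar\alpha},\quad \alpha\in(0,1),
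\end{align}
with $J_1(P,Q)=D(P\|Q)$ and $J_0(P,Q)=D(Q\|P)$. This is Lin's weighted Jensen--Shannon divergence \cite{Lin} divided by $\alpha\bar\alpha$, a scaling used in \cite{NB}. We have $J_\alpha(P,Q)=\int j_\alpha(p,q)\,\dd\mu$, where
\begin{align} \label{eq:j}
j_\alpha(x,y)=\frac{\bar\alpha\, r(x)+\alpha\, r(y)-r(\bar\alpha x+\alpha y)}{\alpha\bar\alpha},\qquad
j_1(x,y)=j_0(y,x)=y\,r\Bigl(\frac xy\Bigr).
\end{align}

Let $(U,V)$ be uniform on $\{u,v\ge0,\ u+v\le1\}$, and let $T_\alpha=\alpha U+V$. Then $T_\alpha$ has the triangular density on $[0,1]$ with mode $\alpha$, and its mean is $(1+\alpha)/3$. For a smooth function $g$, two integrations by parts give
\begin{align} \label{eq:Peano}
\frac{\bar\alpha\, g(x)+\alpha\, g(y)-g(\bar\alpha x+\alpha y)}{\alpha\bar\alpha}
=\frac{(y-x)^2}{2}\,\E\bigl[g''\bigl(x+T_\alpha(y-x)\bigr)\bigr].
\end{align}
In particular (cf.\ \cite[Theorem~1]{NS}), for $\alpha\in[0,1]$ and distinct $x,y\ge0$,
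\begin{align} \label{eq:jrep}
j_\alpha(x,y)=\frac{(y-x)^2}{2}\,\E\left[\frac{1}{x+(\alpha U+V)(y-x)}\right].
\end{align}
Hence $\alpha\mapsto j_\alpha(x,y)$ is a convex, monotone and continuous map from $[0,1]$ to $[0,\infty]$.

\subsection{Basic Tool}

The family $\{J_\alpha\}$ obeys a weighted triangle inequality in which the parameter is allowed to change.

\begin{theorem} \label{thm:tool}
Let $\alpha_1,\alpha_2\in[0,1]$, $\lambda\in(0,1)$, and
\begin{align} \label{eq:alpha}
\alpha=\lambda^2\alpha_1+\bar\lambda^2\alpha_2+\lambda\bar\lambda .
\end{align}
\begin{enumerate}[a)]
\item For all $x,y,z\ge0$,
\begin{align} \label{eq:pointwise}
j_\alpha(x,z)\le\frac{j_{\alpha_1}(x,y)}{\lambda}+\frac{j_{\alpha_2}(y,z)}{\bar\lambda}.
\end{align}
Consequently, for all $P,Q,S$,
\begin{align} \label{eq:tool}
J_\alpha(P,S)\le\frac{J_{\alpha_1}(P,Q)}{\lambda}+\frac{J_{\alpha_2}(Q,S)}{\bar\lambda}.
\end{align}
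\item No other value of $\alpha\in[0,1]$ makes \eqref{eq:tool} valid for all $P,Q,S$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
a) By continuity, we may take $\alpha_1,\alpha_2\in(0,1)$. Let
\begin{align}
F_\alpha(u)=\frac{\log(\bar\alpha+\alpha e^u)-\alpha u}{\alpha\bar\alpha},\qquad u\in\Reals,
\end{align}
which is convex in $u$. We first prove that
\begin{align} \label{eq:F}
F_\alpha(u+v)\le\frac{F_{\alpha_1}(u)}{\lambda}+\frac{F_{\alpha_2}(v)}{\bar\lambda},\qquad u,v\in\Reals .
\end{align}
By Taylor's formula,
\begin{align} \label{eq:phi}
r(1+x)=x^2\phi(x),\qquad \phi(x)=\int_0^1\frac{1-s}{1+sx}\,\dd s,
\end{align}
and $\phi$ is convex on $[-1,\infty)$. Let $W_\alpha$ equal $\bar\alpha$ with probability $\bar\alpha$, and $-\alpha$ with probability $\alpha$. Its mean is $1-2\alpha$. Substituting $\pi=\alpha+\alpha\bar\alpha\theta$ in the variational formula
\begin{align*}
\log(\bar\alpha+\alpha e^u)=\max_{\pi\in[0,1]}\Bigl\{\pi u-\alpha\, r\Bigl(\frac\pi\alpha\Bigr)-\bar\alpha\, r\Bigl(\frac{\bar\pi}{\bar\alpha}\Bigr)\Bigr\}
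\end{align*}
yields
\begin{align} \label{eq:dual}
F_\alpha(u)=\max_\theta\,\bigl\{\theta u-\theta^2\,\E[\phi(\theta W_\alpha)]\bigr\},
\end{align}
where the maximum is over those $\theta$ for which $\theta W_\alpha\ge-1$ almost surely.

Let $W$ be distributed as $\lambda W_{\alpha_1}$ with probability $\lambda$, and as $\bar\lambda W_{\alpha_2}$ with probability $\bar\lambda$. By \eqref{eq:alpha},
\begin{align*}
\E[W]=\lambda^2(1-2\alpha_1)+\bar\lambda^2(1-2\alpha_2)=1-2\alpha=\E[W_\alpha].
\end{align*}
Moreover, $\alpha\ge\lambda^2\alpha_1+\lambda\bar\lambda\ge\lambda\alpha_1$, and likewise $\alpha\ge\bar\lambda\alpha_2$. Since $\bar\alpha=\lambda^2\bar\alpha_1+\bar\lambda^2\bar\alpha_2+\lambda\bar\lambda$, we also have $\bar\alpha\ge\max\{\lambda\bar\alpha_1,\bar\lambda\bar\alpha_2\}$. Thus $W$ takes values in $[-\alpha,\bar\alpha]$, while $W_\alpha$ has the same mean and is supported on the endpoints of this interval.

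Let $\theta$ attain the maximum in \eqref{eq:dual} for $F_\alpha(u+v)$. Then $\theta W\ge-1$, and bounding $w\mapsto\phi(\theta w)$ by its chord on $[-\alpha,\bar\alpha]$ gives $\E[\phi(\theta W)]\le\E[\phi(\theta W_\alpha)]$. Using $\lambda\theta$ and $\bar\lambda\theta$ in \eqref{eq:dual} for $F_{\alpha_1}(u)$ and $F_{\alpha_2}(v)$, respectively, we get
\begin{align*}
\frac{F_{\alpha_1}(u)}{\lambda}+\frac{F_{\alpha_2}(v)}{\bar\lambda}
\ge\theta(u+v)-\theta^2\,\E[\phi(\theta W)]\ge F_\alpha(u+v),
\end{align*}
which is \eqref{eq:F}.

We now pass to $j_\alpha$ by the decomposition which Virosztek \cite{Virosztek} used for $\alpha=\frac12$. For $x\ge0$,
\begin{align} \label{eq:rint}
r(x)=\int_0^\infty\left(\frac{x-1}{1+\tau}-\log\frac{x+\tau}{1+\tau}\right)\dd\tau,
\end{align}
because both sides have second derivative $1/x$ and a double zero at $x=1$. Affine terms cancel in \eqref{eq:j}, so
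\begin{align} \label{eq:jint}
j_\alpha(x,y)=\int_0^\infty F_\alpha\Bigl(\log\frac{y+\tau}{x+\tau}\Bigr)\,\dd\tau .
\end{align}
Take $u=\log\frac{y+\tau}{x+\tau}$ and $v=\log\frac{z+\tau}{y+\tau}$ in \eqref{eq:F}. Integration over $\tau$ gives \eqref{eq:pointwise}, and integration with respect to $\mu$ gives \eqref{eq:tool}.

b) Let $P$, $Q$ and $S$ be Bernoulli with parameters $\frac14$, $\frac14+\lambda\varepsilon$ and $\frac14+\varepsilon$. Apply \eqref{eq:Peano} to $g(x)=x\log x+\bar x\log\bar x$. For an arbitrary $\alpha$, the right side of \eqref{eq:tool} minus its left side is
\begin{align*}
\tfrac16\,g'''\bigl(\tfrac14\bigr)\,\bigl(\lambda^2\alpha_1+\bar\lambda^2\alpha_2+\lambda\bar\lambda-\alpha\bigr)\,\varepsilon^3+O(\varepsilon^4).
\end{align*}
Since $g'''(\frac14)\ne0$ and $\varepsilon$ may have either sign, \eqref{eq:alpha} is necessary.
\end{IEEEproof}

\begin{remark}
If $\alpha_1=\alpha_2=\frac12$, then $\alpha=\frac12$ for every $\lambda$. Optimizing over $\lambda$ in this case recovers the triangle inequality of \cite{ES,OV}.
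\end{remark}

\subsection{The Strongest Symmetric Inequality}

\begin{theorem} \label{thm:metric}
\mbox{}
\begin{enumerate}[a)]
\item The infimum in \eqref{eq:rho} is attained by a mixture of $P$ and $Q$, and
\begin{align} \label{eq:rhoJ}
\rho^2(P,Q)=2\min_{\alpha\in[0,1]}J_\alpha(P,Q).
\end{align}
\item $\rho$ is an admissible metric.
\item Every symmetric admissible directed distance is at most $\rho$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
a) We use the elementary identity
\begin{align} \label{eq:CS}
(\sqrt x+\sqrt y)^2=\inf_{\alpha\in(0,1)}\Bigl\{\frac x\alpha+\frac y{\bar\alpha}\Bigr\}
\end{align}
and the compensation identity
\begin{align} \label{eq:compensation}
\frac{D(P\|R)}{\alpha}+\frac{D(Q\|R)}{\bar\alpha}=J_\alpha(P,Q)+\frac{D(M_\alpha\|R)}{\alpha\bar\alpha}.
\end{align}
Together they give $\rho^2=2\inf_{\alpha\in(0,1)}J_\alpha$. By Fatou's lemma, $J_\alpha$ is lower semicontinuous in $\alpha\in[0,1]$, so it has a minimizer $\gamma$. The square of $L(P\|M_\gamma)+L(Q\|M_\gamma)$ is at most $2J_\gamma$: this follows from \eqref{eq:CS} if $\gamma\in(0,1)$, and it is an equality if $\gamma\in\{0,1\}$. Both claims follow.

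b) The function $\rho$ is symmetric, finite, at most $L(P\|Q)$, and at least $|P-Q|$ by Pinsker's inequality. Let $\alpha_1$ and $\alpha_2$ attain the minimum in \eqref{eq:rhoJ} for $(P,Q)$ and $(Q,S)$. By Theorem~\ref{thm:tool},
\begin{align*}
\rho^2(P,S)\le\frac{\rho^2(P,Q)}{\lambda}+\frac{\rho^2(Q,S)}{\bar\lambda}
\end{align*}
for every $\lambda\in(0,1)$. In view of \eqref{eq:CS}, this is the triangle inequality.

c) For every $R$, we have $d(P,Q)\le d(P,R)+d(Q,R)\le L(P\|R)+L(Q\|R)$.
\end{IEEEproof}

\begin{corollary}
For all $P,Q$ there is a mixture $M$ of $P$ and $Q$ such that, for every chain $P=P_0,\ldots,P_n=Q$,
\begin{align}
\sqrt{D(P\|M)}+\sqrt{D(Q\|M)}\le\sum_{k=1}^n\sqrt{\min\{D(P_{k-1}\|P_k),\,D(P_k\|P_{k-1})\}}.
\end{align}
\end{corollary}

\begin{remark}
By \eqref{eq:rhoJ}, computing $\rho$ is a convex minimization in one variable. If $X\in\{0,1\}$ is the input of a channel whose output $Y$ has conditional distributions $P$ and $Q$, then $\rho^2(P,Q)=2\inf I(X;Y)/\Var(X)$, with the infimum over nondegenerate inputs.
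\end{remark}

\subsection{Relationship Between $\rho$ and $|P-Q|$}

Let $H_{\mathrm b}$ denote the binary entropy function.

\begin{proposition} \label{prop:TV}
If $|P-Q|=2v$, then
\begin{align} \label{eq:TV}
8\left(\log2-H_{\mathrm b}\Bigl(\frac{1-v}{2}\Bigr)\right)\le\rho^2(P,Q)\le 8v\log2 .
\end{align}
On a ternary alphabet, both bounds are attained for every $v\in[0,1]$.
\end{proposition}

\begin{IEEEproof}
For the lower bound, data processing allows us to take $P=\Ber(x)$ and $Q=\Ber(x+v)$. By \eqref{eq:Peano},
\begin{align*}
J_\alpha(P,Q)=\frac{v^2}{2}\,\E\left[\frac1{\frac14-(X-\frac12)^2}\right],\qquad X=x+vT_\alpha .
\end{align*}
For every $\alpha$, the density of $T_\alpha$ exceeds $c\in[0,2]$ on a set of length $1-\frac c2$. Hence an interval of length $\ell\le1$ contains $T_\alpha$ with probability at most $1-(1-\ell)^2$, with equality if $\alpha=\frac12$ and the interval is centered at $\frac12$. Therefore $|X-\frac12|$ is stochastically smallest when $\alpha=\frac12$ and $x=\frac{1-v}2$. This gives the lower bound and its tightness.

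The function $j_{1/2}(x,y)$ is symmetric and convex in $x$. It vanishes at $x=y$ and equals $2y\log2$ at $x=0$. Thus $j_{1/2}(x,y)\le2|x-y|\log2$, which gives the upper bound. For $P=(v,1-v,0)$ and $Q=(0,1-v,v)$, the convex function $J_\alpha=vH_{\mathrm b}(\alpha)/(\alpha\bar\alpha)$ is symmetric about $\frac12$, so the upper bound is attained.
\end{IEEEproof}

\subsection{Density Matrices}

For $n\times n$ density matrices, let $D(A\|B)=\Tr A(\log A-\log B)$. Define $\rho$ by \eqref{eq:rho}, with $R$ ranging over density matrices.

\begin{theorem} \label{thm:quantum}
On density matrices, $\rho$ is the largest metric that satisfies $\rho^2(A,B)\le2D(A\|B)$ for all $A,B$.
\end{theorem}

\begin{IEEEproof}
Identity \eqref{eq:compensation} and Pinsker's inequality hold for density matrices, so $\rho^2=2\inf_{\alpha\in(0,1)}J_\alpha$ and $\rho$ separates points. The proofs of Theorem~\ref{thm:metric}b) and c), with nearly optimal $\alpha_1,\alpha_2\in(0,1)$, apply once \eqref{eq:tool} is established.

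For $\tau>0$, let $A_\tau=A+\tau I$. Let $u_1(A,B)\ge\cdots\ge u_n(A,B)$ be the logarithms of the eigenvalues of $A_\tau^{-1/2}B_\tau A_\tau^{-1/2}$. Applying \eqref{eq:rint} to the eigenvalues of $A$, $B$ and $\bar\alpha A+\alpha B$ gives
\begin{align*}
J_\alpha(A,B)&=\int_0^\infty\frac{\log\det(\bar\alpha A_\tau+\alpha B_\tau)-\bar\alpha\log\det A_\tau-\alpha\log\det B_\tau}{\alpha\bar\alpha}\,\dd\tau\\
&=\int_0^\infty\sum_{i=1}^nF_\alpha\bigl(u_i(A,B)\bigr)\,\dd\tau .
\end{align*}
Horn's inequality \cite{Horn} states that decreasingly ordered singular values satisfy $\prod_{i\le k}s_i(XY)\le\prod_{i\le k}s_i(X)s_i(Y)$, with equality for $k=n$. With $X=C_\tau^{1/2}B_\tau^{-1/2}$ and $Y=B_\tau^{1/2}A_\tau^{-1/2}$, it says that the vector $u(A,C)$ is majorized by $u(A,B)+u(B,C)$. Since $F_\alpha$ is convex,
\begin{align*}
\sum_iF_\alpha\bigl(u_i(A,C)\bigr)\le\sum_iF_\alpha\bigl(u_i(A,B)+u_i(B,C)\bigr).
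\end{align*}
Applying \eqref{eq:F} to each term on the right and integrating over $\tau$ gives \eqref{eq:tool} for $A,B,C$.
\end{IEEEproof}

\section{The Largest Directed Distance}
\label{sec:directed}

Neither $d_2$ nor $L$ is symmetric, and we now drop the symmetry requirement. Every step of a chain then has the same orientation. Many small steps can follow a Fisher--Rao geodesic at a total cost close to its length, whereas one large step is sometimes cheaper. We show that a shortest path needs at most one large step, and that this step comes first.

\subsection{Basic Tool}

Two consecutive large steps are excluded by a second variation, whose sign is determined by functional domination. We need three scalar bounds. The first and the last are familiar from Bernstein's inequality.

\begin{lemma} \label{lem:scalar}
For $u\ge-1$ and $v<3$,
\begin{gather}
\label{eq:rbounds}
\frac{u^2}{2(1+u/3)}\le r(1+u)\le\frac{u^2}{4}\left(1+\frac1{1+2u/3}\right),\\
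\label{eq:expbound}
e^v-1-v\le\frac{v^2}{2(1-v/3)} .
\end{gather}
\end{lemma}

\begin{IEEEproof}
The lower bound in \eqref{eq:rbounds} is Jensen's inequality applied to \eqref{eq:phi}. For the upper bound, put $t=1+u$, and let $g(t)$ be twice the difference between the bound and $r(t)$. Then $g(0)=g(1)=g'(1)=0$, and
\begin{align*}
g''(t)=1+\frac{27}{(1+2t)^3}-\frac2t=\frac{2(t-1)^2(4t^2+6t-1)}{t(1+2t)^3}.
\end{align*}
So, for some $t_0\in(0,1)$, $g$ is concave on $[0,t_0]$ and convex on $[t_0,\infty)$. It is therefore nonnegative on $[t_0,\infty)$, and then on $[0,t_0]$.

Finally, $(1-\frac v3)(e^v-1-v)-\frac{v^2}2$ vanishes at $0$ together with its derivative. Its second derivative is $\frac13((1-v)e^v-1)\le0$, which proves \eqref{eq:expbound}.
\end{IEEEproof}

We also record that $t\log^2t\le(t-1)^2$ implies, for strictly positive $R,S$ on a finite alphabet,
\begin{align} \label{eq:variance}
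\Var_R\Bigl(\log\frac RS\Bigr)\le\chi^2(R\|S)-D^2(R\|S).
\end{align}

\begin{lemma} \label{lem:twosteps}
Let $P,R,S$ be strictly positive on a finite alphabet, with $R\ne P$, $R\ne S$, and $\chi^2(R\|S)\le2D(R\|S)$. Then $R$ is not a local minimizer of $G(\cdot)=L(P\|\cdot)+L(\cdot\|S)$.
\end{lemma}

\begin{IEEEproof}
Suppose that it is. All expectations are under $R$. Put
\begin{align*}
a=L(P\|R),\qquad b=L(R\|S),\qquad k=\frac a{a+b},\qquad c=kb,\qquad y=\frac{b^2}4 .
\end{align*}
Note that $c<a$ and $\frac1c=\frac1a+\frac1b$. Define $w$ by $P/R=1+aw$, so that $\E[w]=0$ and $w\not\equiv0$. The function
\begin{align*}
\psi(s)=\E\left[\frac{w^2}{1+sw}\right]
\end{align*}
is positive, finite and convex on $[0,a]$.

{\em First variation.} For $\E[u]=0$, the derivative of $G((1+\varepsilon u)R)$ at $\varepsilon=0$ is $-\E[uw]+\frac1b\E[u\log\frac RS]$. It vanishes for all such $u$, and $\E[\log\frac RS]=b^2/2$. Hence $\log\frac RS=bw+b^2/2$. The definition of $a$ and the normalization of $S$ now read
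\begin{align} \label{eq:moments}
\E[r(1+aw)]=\frac{a^2}2,\qquad \E[e^{-bw}]=e^{2y}.
\end{align}

{\em Second variation.} The second derivative at $\varepsilon=0$ is
\begin{align*}
\frac{\E[(1+aw)u^2]-(\E[uw])^2}{a}+\frac{\E[u^2]-(\E[uw])^2}{b}
=\frac{\E[(1+cw)u^2]-(\E[uw])^2}{c},
\end{align*}
and it must be nonnegative. Let $m=\E[(1+cw)^{-1}]=1+c^2\psi(c)>1$, and take $u=1-\frac1{m(1+cw)}$. Then $\E[u]=0$ and $\E[(1+cw)u^2]=c\,\E[uw]=1-\frac1m$. It follows that $1-\frac1m\le c^2$. Since $c^2=4k^2y$, this means
\begin{align} \label{eq:secondorder}
(1-4k^2y)\,\psi(c)\le1 .
\end{align}

{\em Use of the bound on $\chi^2$.} By \eqref{eq:variance}, $b^2\E[w^2]\le b^2-b^4/4$, so
\begin{align} \label{eq:psi0}
\psi(0)\le1-y,\qquad 0<y<1 .
\end{align}
The inequality $D\le\log(1+\chi^2)$ gives $e^{2y}\le1+4y$. Thus $B=(e^{2y}-1)/(2y)$ satisfies
\begin{align} \label{eq:B}
1+y+\tfrac23y^2+\tfrac13y^3\le B\le2 .
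\end{align}
We contradict \eqref{eq:secondorder} in two cases.

{\em Case $k\le\frac13$.} Here $c=(1-k)a\ge2a/3$. By \eqref{eq:moments} and the upper bound in \eqref{eq:rbounds}, $\psi(0)+\psi(2a/3)\ge2$. Hence $\psi(2a/3)\ge1+y>\psi(0)$, and convexity gives $\psi(c)\ge1+y$. Therefore
\begin{align} \label{eq:third}
(1-4k^2y)\,\psi(c)\ge\bigl(1-\tfrac49y\bigr)(1+y)=1+\tfrac19\,y(5-4y)>1 .
\end{align}

{\em Case $k>\frac13$.} Here $b/3<c<a$. By \eqref{eq:moments} and \eqref{eq:expbound} with $v=-bw$, we get $\psi(b/3)\ge B>1$. By \eqref{eq:moments} and the lower bound in \eqref{eq:rbounds}, $\psi(a/3)\le1$, so $\psi\le1$ on $[0,a/3]$. It follows that $b>a$, that is, $k<\frac12$. Convexity of $\psi$ at the points $0<b/3<c$, together with \eqref{eq:psi0}, gives
\begin{align*}
\psi(c)\ge\ell(k):=3kB-(3k-1)(1-y).
\end{align*}
It remains to show that $\ell(k)>(1-4k^2y)^{-1}$ for $k\in[\frac13,\frac12]$. For fixed $y$, the left side is affine in $k$ and the right side is convex, so it suffices to check the endpoints. At $k=\frac13$ we have $\ell=B\ge1+y$, and the computation in \eqref{eq:third} applies. At $k=\frac12$, \eqref{eq:B} gives $\ell\ge1+2y+y^2+\frac12y^3$, and also $1-y\ge\frac23y^2+\frac13y^3$. Hence
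\begin{align*}
(1-y)\,\ell\bigl(\tfrac12\bigr)\ge1+y\bigl(1-y-\tfrac12y^2-\tfrac12y^3\bigr)\ge1+\tfrac16\,y^3(1-y)>1 .
\end{align*}
Both cases contradict \eqref{eq:secondorder}.
\end{IEEEproof}

\subsection{The Strongest Directed Inequality}

\begin{theorem} \label{thm:directed}
\mbox{}
\begin{enumerate}[a)]
\item $\vrho$ is an admissible directed distance, and $\vrho(P,\cdot)$ is continuous in total variation.
\item If $d$ is an admissible directed distance, then $d(P,Q)\le\vrho(P,Q)$ whenever $D(P\|Q)<\infty$. If $d(P,\cdot)$ is lower semicontinuous in total variation, this holds for every $Q$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
a) Continuity follows from $|\vrho(P,Q)-\vrho(P,Q')|\le\dF(Q,Q')$. For the triangle inequality, we prove that for all $P,S,R_1,R_2,R_3$,
\begin{align} \label{eq:Phi}
\vrho(P,S)\le\Phi:=L(P\|R_1)+\dF(R_1,R_2)+L(R_2\|R_3)+\dF(R_3,S).
\end{align}
Setting $R_2=Q$ and taking the infimum over $R_1,R_3$ then gives $\vrho(P,S)\le\vrho(P,Q)+\vrho(Q,S)$.

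In Steps 1--4, the alphabet is finite and $P,S$ are strictly positive. By lower semicontinuity and compactness, we may take $(R_1,R_2,R_3)$ to minimize $\Phi$; the minimum is finite. If $R_2=R_3$, then \eqref{eq:Phi} follows from the triangle inequality for $\dF$. Assume therefore that $b=L(R_2\|R_3)>0$.

{\em Step 1: the minimizers are strictly positive.} This holds for $R_1$ since $P\ll R_1$. If $R_3(x)=0$, replace $R_3$ by $(1-\varepsilon)R_3+\varepsilon\delta_x$, where $\delta_x$ is the point mass at $x$. Then $L(R_2\|R_3)$ increases by at most $O(\varepsilon)$. Since $S(x)>0$, $\dF(R_3,S)$ decreases by at least a positive multiple of $\sqrt\varepsilon$ for small $\varepsilon$, which contradicts minimality. If $R_2(x)=0$, make the same replacement in $R_2$. By convexity of $D(\cdot\|R_3)$ and $R_3(x)>0$, $L(R_2\|R_3)$ increases by at most $O(\varepsilon)$. Since $R_1(x)>0$, $\dF(R_1,R_2)$ decreases by at least a positive multiple of $\sqrt\varepsilon$, again a contradiction.

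{\em Step 2: $\chi^2(R_2\|R_3)\le b^2$.} Write $\chi=\sqrt{\chi^2(R_2\|R_3)}$, and replace $R_3$ by $R_3'=(1-\varepsilon)R_3+\varepsilon R_2$. Then $L(R_2\|R_3')=b-\varepsilon\chi^2/b+o(\varepsilon)$ and $\dF(R_3',R_3)=\varepsilon\chi+o(\varepsilon)$. So $\Phi$ changes by at most $\varepsilon\chi(1-\chi/b)+o(\varepsilon)$, and minimality forces $\chi\le b$.

{\em Step 3: $R_1=R_2$.} Otherwise, move $\sqrt{R_2}$ along the great circle towards $\sqrt{R_1}$ so that $\dF(R_1,R_2)$ decreases by $\varepsilon$. The new measure is $(1+\varepsilon u+O(\varepsilon^2))R_2$, where $u$ has mean $0$ and variance $1$ under $R_2$. The derivative of $L(R_2\|R_3)$ is
\begin{align*}
\frac1b\,\E_{R_2}\Bigl[u\log\frac{R_2}{R_3}\Bigr]\le\frac1b\sqrt{\Var_{R_2}\Bigl(\log\frac{R_2}{R_3}\Bigr)}<1,
\end{align*}
by \eqref{eq:variance} and Step 2. Thus $\Phi$ decreases, a contradiction.

{\em Step 4: $R_1=P$.} Varying $R_1=R_2$ jointly shows that this measure minimizes $L(P\|\cdot)+L(\cdot\|R_3)$. By Step 2 and Lemma~\ref{lem:twosteps}, it equals $P$. Hence $\Phi=L(P\|R_3)+\dF(R_3,S)\ge\vrho(P,S)$.

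{\em Step 5: arbitrary measures on a finite alphabet.} Mix each of the five measures with the uniform distribution, giving the latter weight $\varepsilon$. By data processing, $\Phi$ does not increase. The function $\vrho$ is lower semicontinuous in $(P,S)$, being the minimum of a jointly lower semicontinuous function over a compact set. Letting $\varepsilon\downarrow0$ gives \eqref{eq:Phi}.

{\em Step 6: arbitrary alphabets.} Let $s$ be the density of $S$, and let $z=s/p$ on $\{p>0\}$. Partition $\mathcal A$ into $\{p=0\}$ and the subsets of $\{p>0\}$ given by $\{z\ge n\}$ and $\{\frac{i-1}n\le z<\frac in\}$, $1\le i\le n^2$. Quantize all five measures by this partition, and denote the images of $P,S$ by $\hat P,\hat S$. By Step 5 and data processing, $\vrho(\hat P,\hat S)\le\Phi$.

Now map each cell $C$ back to $P(\cdot|C)$ if $P(C)>0$, to $S(\cdot|C)$ if $P(C)=0<S(C)$, and to $P$ otherwise. This random transformation sends $\hat P$ to $P$. It sends $\hat S$ to a measure $S_n$ with
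\begin{align*}
|S_n-S|\le\tfrac1n+2\,\E_P\bigl[z\,1\{z\ge n\}\bigr]\to0 .
\end{align*}
By data processing, $\vrho(P,S_n)\le\Phi$. Continuity of $\vrho(P,\cdot)$ completes the proof of \eqref{eq:Phi}.

b) We first show that $d(R,Q)\le\dF(R,Q)$ if $\dd R/\dd Q$ is bounded away from $0$ and $\infty$. We may assume $\omega=\dF(R,Q)/2>0$. The functions
\begin{align*}
\xi_t=\frac{\sin((1-t)\omega)\sqrt{\dd R/\dd Q}+\sin(t\omega)}{\sin\omega},\qquad t\in[0,1],
\end{align*}
trace an arc of length $\omega$ on the unit sphere of $L^2(Q)$. They are uniformly bounded away from $0$ and uniformly Lipschitz in $t$. Let $\dd P_k=\xi_{k/n}^2\,\dd Q$. Then $\dd P_{k-1}/\dd P_k=1+O(1/n)$ uniformly, and $r(t)/h(t)\to1$ as $t\to1$. Hence, uniformly in $k$,
\begin{align*}
L(P_{k-1}\|P_k)\le(2+o(1))\,\|\xi_{(k-1)/n}-\xi_{k/n}\|_{L^2(Q)}\le(2+o(1))\,\frac\omega n .
\end{align*}
Summing over $k$ and letting $n\to\infty$ proves the claim.

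Next, let $D(P\|Q)<\infty$, and take any $R$ with $D(P\|R)<\infty$. Let $z$ be the density, with respect to $Q$, of the absolutely continuous part of $R$. Then $\log z$ is $P$-integrable, and $D(P\|R)=D(P\|Q)-\E_P[\log z]$. Let $z_N$ be $z$ clipped to $[1/N,N]$, and let $\dd R_N=z_N\,\dd Q/c_N$, where $c_N=\E_Q[z_N]\le1+1/N$. Since $|\log z_N|\le|\log z|$, dominated convergence gives $\limsup_N D(P\|R_N)\le D(P\|R)$. Fatou's lemma gives $\limsup_N\dF(R_N,Q)\le\dF(R,Q)$. As
\begin{align*}
d(P,Q)\le d(P,R_N)+d(R_N,Q)\le L(P\|R_N)+\dF(R_N,Q),
\end{align*}
we obtain $d(P,Q)\le\vrho(P,Q)$.

For a general $Q$, apply this to $(1-\varepsilon)Q+\varepsilon P$ and let $\varepsilon\downarrow0$.
\end{IEEEproof}

\begin{remark}
Some condition is needed in Theorem~\ref{thm:directed}b). Indeed, the function which equals $\vrho(P,Q)$ if $P\ll Q$, and $\infty$ otherwise, is an admissible directed distance. We have not determined the analog of Theorem~\ref{thm:directed} for density matrices.
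\end{remark}

By \eqref{eq:TV}, the metric $\rho$ is continuous in total variation. Therefore, for all $P,Q$,
\begin{align} \label{eq:order}
\rho(P,Q)\le\vrho(P,Q)\le L(P\|Q).
\end{align}

\subsection{The Triangle Inequality for Relative Entropy}

The next result identifies the pairs for which the single step from $P$ to $Q$ is already a shortest path.

\begin{theorem} \label{thm:criterion}
If $0<D(P\|Q)<\infty$, the following are equivalent:
\begin{enumerate}[a)]
\item $\chi^2(P\|Q)\le2D(P\|Q)$;
\item $\rho(P,Q)=L(P\|Q)$;
\item $\vrho(P,Q)=L(P\|Q)$;
\item $\sqrt{D(P\|Q)}\le\sqrt{D(P\|R)}+\sqrt{D(R\|Q)}$ for every $R$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
For $y>0$, expanding \eqref{eq:j} gives
\begin{align*}
j_{1-\varepsilon}(x,y)=j_1(x,y)+\varepsilon\Bigl(j_1(x,y)-\frac{(x-y)^2}{2y}\Bigr)+O(\varepsilon^2).
\end{align*}
Being convex in $\alpha$, $j_\alpha$ lies above this tangent. Integrating,
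\begin{align*}
J_\alpha(P,Q)\ge D(P\|Q)+\bar\alpha\bigl(D(P\|Q)-\tfrac12\chi^2(P\|Q)\bigr).
\end{align*}
So a) implies b) by \eqref{eq:rhoJ}. Next, b) implies c) by \eqref{eq:order}, and c) implies d) by Theorem~\ref{thm:directed}a).

Assume d). Let $Z=\dd P/\dd Q$, $Z_N=\min\{Z,N\}$, $u=Z_N-\E_Q[Z_N]$, and $\sigma^2=\E_Q[u^2]$. Then $\E_P[u]=\mathrm{Cov}_Q(Z,Z_N)\ge\sigma^2$, because $Z-Z_N$ and $Z_N$ are both nondecreasing functions of $Z$. For $\dd R=(1+\varepsilon u)\,\dd Q$ and $\varepsilon\downarrow0$,
\begin{align*}
L(P\|R)+L(R\|Q)=L(P\|Q)-\frac{\varepsilon\,\E_P[u]}{L(P\|Q)}+\varepsilon\sigma+o(\varepsilon).
\end{align*}
Hence $\sigma\le L(P\|Q)$, and letting $N\to\infty$ gives a).
\end{IEEEproof}

\begin{example} (\textit{Conditioning.})
If $P=Q(\cdot|E)$ with $0<Q(E)<1$, then $D(P\|Q)=\log\frac1{Q(E)}$ and $\chi^2(P\|Q)=\frac1{Q(E)}-1$. The conditions of Theorem~\ref{thm:criterion} hold exactly when $Q(E)\ge1/x_0\approx0.285$, where $x_0>1$ solves $x-1=2\log x$.
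\end{example}

\section{Strengthened Samson's Inequality}
\label{sec:Samson}

The left side of \eqref{eq:Samson} is an $f$-divergence. We now find the best replacements within this class. Comparing second derivatives in \eqref{eq:generators} shows that $r\le h\le r^\star$ on $(0,1]$ and $r^\star\le h\le r$ on $[1,\infty)$. Hence
\begin{align}
f_1=\min\{r,r^\star\},\qquad f_2=\min\{r,h\}
\end{align}
both equal $r$ on $(0,1]$, and they equal $r^\star$ and $h$, respectively, on $[1,\infty)$. Both functions are convex.

\begin{theorem} \label{thm:fdiv}
\mbox{}
\begin{enumerate}[a)]
\item $\sqrt{2D_{f_1}}$ is an admissible metric. If $\sqrt{2D_f}$ is an admissible metric, then $D_f\le D_{f_1}$.
\item $\sqrt{2D_{f_2}}$ is an admissible directed distance. If $\sqrt{2D_f}$ is an admissible directed distance, then $D_f\le D_{f_2}$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Since $f_i\le r$, we have $D_{f_i}\le D$. Let $c_i(x,y)=\sqrt{y f_i(x/y)}$. By Minkowski's inequality, it suffices to prove the triangle inequality for $c_i$ on $[0,\infty)$.

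As $j_\alpha$ is monotone in $\alpha$, we have $c_1^2=\min\{j_0,j_1\}=\min_\alpha j_\alpha$. This is symmetric and positive off the diagonal. The triangle inequality for $c_1$ follows from \eqref{eq:pointwise} and \eqref{eq:CS}.

For $c_2$, consider $x,y,z\ge0$. If $x\le y\le z$, then $c_2=c_1$ on the three pairs $(x,y)$, $(y,z)$ and $(x,z)$. If $x\ge y\ge z$, then $c_2(x,z)=\sqrt2(\sqrt x-\sqrt z)=c_2(x,y)+c_2(y,z)$. Otherwise, $c_2(x,z)\le\max\{c_2(x,y),c_2(y,z)\}$, because $c_2^2$ is nonnegative, convex in each argument, and zero on the diagonal.

For maximality, add a multiple of $t-1$ to $f$ so that $f\ge0$; this does not change $D_f$. For $t>0$, let $P_\varepsilon=\Ber(\varepsilon t)$ and $Q_\varepsilon=\Ber(\varepsilon)$, as in the tightness arguments of \cite{SV}. Then $D_f(P_\varepsilon\|Q_\varepsilon)\ge\varepsilon f(t)$ and, as $\varepsilon\downarrow0$,
\begin{align} \label{eq:rare}
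\frac{D(P_\varepsilon\|Q_\varepsilon)}\varepsilon\to r(t),\qquad
\frac{D(Q_\varepsilon\|P_\varepsilon)}\varepsilon\to r^\star(t),\qquad
\frac{\dF^2(P_\varepsilon,Q_\varepsilon)}{2\varepsilon}\to h(t).
\end{align}
Admissibility gives $f\le r$. In case a), symmetry gives $f\le r^\star$. In case b), Theorem~\ref{thm:directed}b) gives $2D_f\le\vrho^{\,2}\le\dF^2$ on these pairs, so $f\le h$.
\end{IEEEproof}

\begin{corollary}
For all $P,Q$,
\begin{align} \label{eq:chain}
d_2^2(P,Q)+d_2^2(Q,P)\le2D_{f_1}(P\|Q)\le\rho^2(P,Q)\le\vrho^{\,2}(P,Q)\le2D(P\|Q).
\end{align}
\end{corollary}

\begin{remark}
For mutually singular $P$ and $Q$, the first three terms in \eqref{eq:chain} are $2$, $4$ and $8\log2\approx5.545$, while $|P-Q|^2=4$. Thus $\rho$ strictly improves on Pinsker's inequality and on every admissible metric whose square is an $f$-divergence. The latter include all admissible multiples of the Hellinger and Jensen--Shannon metrics.
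\end{remark}

\begin{remark}
Refinements of Marton's inequality with non-quadratic costs, including the cost $r(1-u)$ for $u\in[0,1]$, appear in the work of Dembo \cite{Dembo} and Samson \cite{Samson07}; see also \cite{GRST}. The bound $D_{f_i}\le D$ is itself immediate. What Theorem~\ref{thm:fdiv} adds is the triangle inequality and maximality.
\end{remark}

\section{Bounded Relative Information}
\label{sec:bounded}

Since $\rho$ and $\vrho$ are bounded, reversing \eqref{eq:order} requires an assumption. As in the reverse Samson inequality of \cite{SVconf,SV}, we bound the relative information, here from above only. For $P\ll Q$, let $\beta_1=(\esssup\dd P/\dd Q)^{-1}$. For $t>1$, let
\begin{align}
\kappa_1(t)=\frac{t\log t+1-t}{t-1-\log t},\qquad\kappa_2(t)=\frac{t\log t+1-t}{2(\sqrt t-1)^2}.
\end{align}

\begin{theorem} \label{thm:reverse}
If $\beta_1\in(0,1)$, then
\begin{align}
2D(P\|Q)\le\kappa_1(\beta_1^{-1})\,\rho^2(P,Q),\qquad
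2D(P\|Q)\le\kappa_2(\beta_1^{-1})\,\vrho^{\,2}(P,Q).
\end{align}
For every $\beta_1$, neither constant can be lowered.
\end{theorem}

\begin{IEEEproof}
On $(1,\infty)$ we have $\kappa_i=r/f_i$, and $r''/f_i''$ equals $t$ for $i=1$ and $\sqrt t$ for $i=2$. The monotone form of l'H\^opital's rule, applied twice, shows that $\kappa_i$ increases from $\kappa_i(1^+)=1$. Since $f_i=r$ on $(0,1]$, we get $r\le\kappa_i(\beta_1^{-1})f_i$ on $[0,\beta_1^{-1}]$. Hence $D\le\kappa_i(\beta_1^{-1})D_{f_i}$. By Theorems~\ref{thm:metric}, \ref{thm:directed} and~\ref{thm:fdiv}, $2D_{f_1}\le\rho^2$ and $2D_{f_2}\le\vrho^{\,2}$, which proves both bounds.

For tightness, take $t=\beta_1^{-1}$ in \eqref{eq:rare}, and use $\rho^2(P,Q)\le2D(Q\|P)$ and $\vrho\le\dF$.
\end{IEEEproof}

\begin{corollary} \label{cor:polygon}
Let $(P,Q)$ have $\beta_1\in(0,1)$. For every chain $P=P_0,\ldots,P_n=Q$, with no assumption on the intermediate measures,
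\begin{align} \label{eq:polygon}
D(P\|Q)\le\kappa_2(\beta_1^{-1})\left(\sum_{k=1}^n\sqrt{D(P_{k-1}\|P_k)}\right)^2 .
\end{align}
No smaller constant depending only on $\beta_1$ is valid for all such chains.
\end{corollary}

\begin{IEEEproof}
The bound follows from Theorems~\ref{thm:directed}a) and~\ref{thm:reverse}. The infimum of $\sum_kL(P_{k-1}\|P_k)$ over chains is an admissible directed distance, so it equals $\vrho(P,Q)$ by Theorem~\ref{thm:directed}. Tightness is thus inherited from Theorem~\ref{thm:reverse}.
\end{IEEEproof}

\begin{remark}
The usual route to \eqref{eq:polygon} combines the triangle inequality for the Hellinger distance with $\frac12D_h\le D\le\kappa_2(\beta_1^{-1})D_h$ (see \cite{SV}), and it gives twice the optimal constant. The first bound in Theorem~\ref{thm:reverse} strengthens the inequality $D(P\|Q)\le\kappa_1(\beta_1^{-1})D(Q\|P)$ in \cite[Theorem~6]{SVconf}: the constant is unchanged when $D(Q\|P)$ is replaced by the smaller quantity $\frac12\rho^2(P,Q)$.
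\end{remark}

\end{document}
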